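# Sharp error bounds for the thresholded independence rule with arbitrary mean values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the thresholded independence rule for two normal populations with $p$ variables and about $n$ observations. The error bound of Bak, Fenger-Grøn and Jensen is replaced by a sharp bound that needs no condition on the mean values and allows $\log p$ to be proportional to $n$. This gives a necessary and sufficient condition on the threshold for their conclusion to hold for all mean values. For equal group sizes and $\log p=o(n)$, the threshold must be twice the level at which variables first become usable. A continuous version of the rule removes the factor two, and no classifier can go further.

## 1 Introduction

In a gene expression study, thousands of variables are recorded on a modest number of patients. A few variables may differ markedly between two diagnostic groups, while many others differ by amounts too small to be detected individually. A common classifier keeps the variables with a large $t$-statistic and combines them as if they were independent. Since nothing is known beforehand about the small differences, one would like a guarantee for this classifier that holds whatever they are.

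Bickel and Levina (2004) bounded the error of the independence rule when the mean values lie in a compact set, and Fan and Fan (2008) studied selection by $t$-statistics. Our starting point is Theorem 1 of Bak, Fenger-Grøn and Jensen (2012), which bounds the error in terms of the scaled mean differences exceeding twice the threshold. It requires $\log(p)/n\to0$, and a threshold that exceeds $\sqrt{\log(p)/n}$ by a power of $n/\log p$. It also limits the number of variables whose difference is near or above the threshold. Unequal group sizes were later treated by Bak and Jensen (2016) and Mojiri et al. (2022). The latter obtain the Bayes risk for independent variables, under conditions that give exact recovery of the relevant ones.

Sharp results are available in rare and weak models, where the nonzero differences are sparse and of one size; see Donoho and Jin (2009), Ingster et al. (2009) and, for a sparse precision matrix, Fan et al. (2013). These locate the boundary between errors tending to zero and to one half. Rules that estimate the dependence, such as those of Shao et al. (2011) and Cai and Zhang (2019), approach the Bayes risk under sparsity assumptions.

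Here the mean values are unrestricted. We show that the worst possible effect of the small differences is to multiply the argument of the error bound by an explicit factor, which depends only on the sample sizes, $p$ and the threshold. The factor is one under the assumptions of Bak et al. (2012) and far beyond them, and it cannot be improved. We also find the smallest size of mean difference for which any classifier can have such a bound, and give a rule that reaches it. The results are stated in Section 2, proved in Section 3 and discussed in Section 4. The appendix contains a variance inequality and the estimates for a single variable.

## 2 Notation and main results

The training data are $n_i$ independent observations from $N_p(\mu_i,\Sigma)$, $i=0,1$, with $\Sigma$ positive definite and $\kappa_1\le n_0/n_1\le\kappa_2$ for fixed positive constants. Put
$$N=n_0+n_1,\qquad n=N-2,\qquad m=n_0n_1/N,\qquad \theta=(\mu_0,\mu_1,\Sigma).$$
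Limits are taken as $n\to\infty$, and $p$, $\theta$ and the threshold $\alpha>0$ may depend on $n$.

The variances are $\sigma_k^2$, the correlation matrix is $\Sigma_0$, and $\lambda\ge1$ is the largest eigenvalue of $\Sigma_0$. We write
$$\delta_k=\frac{\mu_{1k}-\mu_{0k}}{\sigma_k},\qquad S(t)=\sum_{k:|\delta_k|>t}\delta_k^2 .$$
Let $\bar x_{ik}$ be the group averages, $d_k=\bar x_{1k}-\bar x_{0k}$, and $s_k^2$ the pooled variance estimate. The thresholded independence rule is
$$\xi(x)=1\Big(\sum_k 1(|d_k|>\alpha s_k)\,\frac{d_k}{s_k^2}\Big(x_k-\frac{\bar x_{0k}+\bar x_{1k}}2\Big)>0\Big).\tag{2.1}$$
If no variable is selected, a fair coin decides. Let $W_i(\xi,\theta)$ be the probability, given the training data, of misclassifying a new observation from group $i$, and let $W=\max(W_0,W_1)$. The standard normal tail is $\overline\Phi$. We write $R_n\xrightarrow{P<}0$ on $\Theta$ if $\sup_{\theta\in\Theta}P_\theta(R_n>\eta)\to0$ for every $\eta>0$.

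Bak et al. (2012) prove, for the error in each group, that
$$W(\xi,\theta)-\overline\Phi\Big(\tfrac12\sqrt{S(2\alpha)/c_2}\Big)\xrightarrow{P<}0.\tag{2.2}$$
They assume $p\to\infty$, $\tau_n=\log(p)/n\to0$ and $\alpha\ge c_\alpha\tau_n^{1/2-\gamma}$ with $0<\gamma<\frac12$. Their parameter space has $\lambda\le c_2$, variances bounded above and below, and one of two restrictions on the means:

- only $o(n)$ of the $|\delta_k|$ exceed $\alpha/2$, and at least one exceeds a fixed constant; or
- at least one $|\delta_k|$ exceeds $2\alpha$, and the number in $[\alpha/2,2\alpha]$ is at most a constant times the number above $2\alpha$.

To state our bound, let
$$L=\max\{0,\log(p/n)\},\qquad b=\frac{m\alpha^2}{n+m\alpha^2},\qquad r=\frac{2\max(n_0,n_1)}N,$$
and
$$F_b(u)=\frac12\Big\{\frac{(1-b)u^2}{1-bu}-u-\frac{\log(1-bu)}b\Big\},\qquad 0\le u<1/b,$$
with $F_0(u)=u^2/2$. This function is jointly continuous, increases strictly in $u$ from $0$ to $\infty$, and satisfies
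$$F_b(u)\ge u^2/4,\qquad bF_b(1)=\tfrac12\log(1+m\alpha^2/n).\tag{2.3}$$
Define $\zeta$ and $z$ by
$$nbF_b(\zeta)=L,\qquad z=\{b+r(1-b)\}\zeta .\tag{2.4}$$
Thus $\zeta\le z\le2\zeta$. If $\alpha\to0$, then
$$z=(1+o(1))\,\frac r\alpha\sqrt{\frac{2L}m}\tag{2.5}$$
whenever either side is bounded. Finally, let
$$g(z)=\begin{cases}1,&0\le z\le\frac12,\\ 2\sqrt{z(1-z)},&\frac12<z<1,\\ 0,&1\le z\le\infty.\end{cases}$$
Limits of $b,r,\zeta,z$, when they exist, carry the subscript $\infty$.

**Theorem 1.** *Assume $m\alpha^2\to\infty$ and $\limsup z<1$. Fix $\epsilon>0$ and $c_2>0$, write $S=S((1+\epsilon)\alpha)$, and let*
$$\Theta=\Big\{\theta:\ \lambda\le c_2\Big(1+\frac S{1+\alpha^2}\Big)\Big\}.\tag{2.6}$$
*For every $\eta\in(0,1)$,*
$$\sup_{\theta\in\Theta}P_\theta\Big\{W(\xi,\theta)>\overline\Phi\Big((1-\eta)\frac{g(z)}2\sqrt{S/\lambda}-\eta\Big)\Big\}\to0.\tag{2.7}$$
*In particular, $W(\xi,\theta)-\overline\Phi\big(\frac12g(z)\sqrt{S/\lambda}\big)\xrightarrow{P<}0$ on $\Theta$.*

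The factor $g(z)$ is the best possible for every value of $z$.

**Theorem 2.** *Assume that $m\alpha^2\to\infty$ and that $b,r,z$ converge, with $z_\infty\in[0,\infty]$. For every $\eta>0$ and every sufficiently large constant $M$, there are parameters $\theta_n$ with $\Sigma=I$ and $S(\alpha)=S(2\alpha)=M(1+\alpha^2)$ such that*
$$\liminf P_{\theta_n}\Big\{W(\xi,\theta_n)\ge\overline\Phi\Big(\frac{g(z_\infty)+\eta}2\sqrt{S(2\alpha)}\Big)\Big\}\ge1-\eta .$$
*If $\alpha\to0$, any $M>0$ may be used and the probability tends to one.*

**Corollary 3.** *Let $\alpha$ be bounded and $m\alpha^2\to\infty$. Then (2.2) holds on $\{\theta:\lambda\le c_2\}$ for every $c_2\ge1$ if and only if $\limsup z\le\frac12$.*

*Remark 1.* Under the assumptions of Bak et al. (2012) we have $m\alpha^2\to\infty$ and $L/(nb)=O(\tau_n^{2\gamma})$, so $z\to0$ by (2.3). Theorem 1 therefore contains their theorem. It removes the restrictions on means and variances, and it counts all differences above $(1+\epsilon)\alpha$. It also allows $\lambda$ to grow. For bounded $\alpha$ and large $c_2$, (2.6) excludes only parameters for which the bound would be close to one half.

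*Remark 2.* When $\alpha\to0$, the condition of Corollary 3 reads
$$\alpha\ge(1-o(1))\,\frac{4\max(n_0,n_1)}{n_0+n_1}\sqrt{\frac{2L}m}.$$
If $\alpha\to0$, $m\alpha^2\to\infty$ and $z\to z_\infty<1$, the two theorems give the exact worst-case error: for each $c_0>0$,
$$\sup_{\theta:\,S\ge c_0\lambda}E_\theta W(\xi,\theta)\to\overline\Phi\big(\tfrac12g(z_\infty)\sqrt{c_0}\big).$$

We next ask how small a mean difference can be counted in such a bound when any classifier is allowed. For $p>n$ define
$$\alpha_*=\Big\{\frac nm\big((p/n)^{2/n}-1\big)\Big\}^{1/2},\tag{2.8}$$
the threshold at which $\zeta=1$. When $\log p=o(n)$ we have $\alpha_*\sim\sqrt{2L/m}$.

Given $\epsilon\in(0,1)$, define a rule $\xi_*$ by changing (2.1) in two ways. First, reserve $h=\lceil\sqrt n\rceil$ observations from each group for the midpoint $(\bar x_0+\bar x_1)/2$, and compute $d_k,s_k$ from the others. Second, replace the selection indicator by the continuous function of $|d_k|/s_k$ that is $0$ below $(1+\epsilon/2)\alpha_*$, is $1$ above $(1+\epsilon)\alpha_*$, and is linear in between. Neither device is new. Mojiri et al. (2022) split the data to handle unequal group sizes, and the weight resembles the firm shrinkage of Gao and Bruce (1997).

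**Theorem 4.** *Assume $p/n\to\infty$ and $\log p=O(n)$. Fix $\epsilon\in(0,1)$ and $c_0>0$, and put $\Theta(t)=\{\theta:S(t)\ge c_0\lambda\}$.*

*(i) On $\Theta((1+\epsilon)\alpha_*)$,*
$$W(\xi_*,\theta)-\overline\Phi\Big(\tfrac12\sqrt{S((1+\epsilon)\alpha_*)/\lambda}\Big)\xrightarrow{P<}0.$$

*(ii) Every sequence of classifiers $\xi_n$ satisfies*
$$\liminf\ \sup_{\theta\in\Theta((1-\epsilon)\alpha_*)}E_\theta W(\xi_n,\theta)\ge\tfrac12,$$
*even if the supremum is restricted to diagonal $\Sigma$.*

## 3 Proofs

The rules $\xi$ and $\xi_*$ are invariant under rescaling of the variables, so in their analysis we take $\sigma_k=1$. Constants $C$ may change from line to line. Note that $m\asymp n$, that $1/b\asymp1+\alpha^{-2}$, and that $m\alpha^2\to\infty$ is equivalent to $nb\to\infty$. Put
$$X_k=d_k/\alpha,\qquad a_k=\delta_k/\alpha,\qquad V_k=s_k^2,\qquad w_k=\psi\big(|X_k|/\sqrt{V_k}\big)X_k/V_k .$$
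We treat hard and continuous thresholding together:
$$\text{(H)}\quad\psi(x)=1(x>1),\qquad\qquad\text{(C)}\quad\psi(x)=\min\{1,(x-1)_+/\epsilon\}.$$
For $0\le\rho\le2$ let
$$T(\rho)=\frac{\alpha\,w^{\mathrm T}\{X-\rho(X-a)\}}{2(w^{\mathrm T}\Sigma_0w)^{1/2}},$$
with $T(\rho)=0$ if $w=0$.

The vector $\bar e=\sum_in_i(\bar x_i-\mu_i)/N$ is $N_p(0,\Sigma_0/N)$ and independent of $(X,V)$, and
$$\frac{\bar x_0+\bar x_1}2-\mu_0=\frac\alpha2\Big\{X-\frac{2n_1}N(X-a)\Big\}+\bar e .$$
Given $w\neq0$, the ratio $w^{\mathrm T}\bar e/(w^{\mathrm T}\Sigma_0w)^{1/2}$ is $N(0,1/N)$. Together with the same calculation for group 1, this gives in case (H)
$$W_i(\xi,\theta)=\overline\Phi\big(T(2n_{1-i}/N)+O_P(n^{-1/2})\big),\qquad i=0,1,\tag{3.1}$$
uniformly in $\theta$.

The following lemma is the basis of both upper bounds. It allows any number of small differences to be selected, and shows that they add to the numerator of $T$ at least a fixed fraction of what they add to $|w|^2$.

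**Lemma 5.** *Let $m\alpha^2\to\infty$, let $r\in[1,2]$ be any sequence, and define $z$ by (2.4). Assume that $b,r,z$ converge and $z_\infty<1$. Fix $0<c\le\frac12$, with $c<1-z_\infty$ in case (H). For any sequence $\theta_n\in\Theta$, put*
$$A=\sum_{|a_k|>1+\epsilon}a_k^2=S/\alpha^2,\qquad Q=\sum_{|a_k|\le1+\epsilon}w_k^2.$$
*Then $|w|^2=Q+(1+o_P(1))A$. Moreover, for all $\gamma,\eta>0$,*
$$P\Big\{A+Q\ge\gamma/b,\ \ \min_{0\le\rho\le r}T(\rho)<(1-\eta)\sqrt{c(1-c)S/\lambda}\Big\}\to0.\tag{3.2}$$

*Proof.* Let $Y_k=|w_k|(|X_k|-r|X_k-a_k|)$. For $0\le\rho\le r$ we have $w_k\{X_k-\rho(X_k-a_k)\}\ge Y_k$. By Lemma 7(i) and Markov's inequality, the sums of $w_k^2$ and of $Y_k$ over $|a_k|>1+\epsilon$ are both $(1+o_P(1))A$. This proves the first assertion.

Put $B=EQ+1/b$. Summing the bounds of Lemma 7(ii) over $k$, and using Lemma 6 for the variance, gives
$$E\sum_{|a_k|\le1+\epsilon}(cw_k^2-Y_k)_+=o(B),\qquad \operatorname{Var}Q\le C\lambda B.$$
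Hence $B=Q+1/b+O_P(\sqrt{\lambda B})$, which implies $B\le2(Q+1/b)+O_P(\lambda)$. On $\Theta$ we have $\lambda\le c_2(1/b+A)$. It follows that
$$\sum_kY_k\ge A+cQ-o_P(1)\,(A+Q+1/b).$$
On the event $A+Q\ge\gamma/b$, the right side is at least $(1-o_P(1))(A+cQ)$. Since $w^{\mathrm T}\Sigma_0w\le\lambda|w|^2$, on this event
$$\min_{0\le\rho\le r}T(\rho)\ge(1-o_P(1))\frac{\alpha(A+cQ)}{2\sqrt{\lambda(A+Q)}}.$$
Now (3.2) follows from
$$A+cQ=(1-c)A+c(A+Q)\ge2\sqrt{c(1-c)A(A+Q)}.\tag{3.3}$$
□

*Proof of Theorem 1.* It suffices to consider an arbitrary sequence $\theta_n\in\Theta$ along a subsequence on which $b,r,z$ converge. We can choose $c$ in Lemma 5 with $2\sqrt{c(1-c)}$ arbitrarily close to $g(z_\infty)>0$. By (3.1) and (3.2), for each fixed $\gamma>0$, the probability that the bound in (2.7) fails and $A+Q\ge\gamma/b$ tends to zero.

Consider now the event $A+Q<\gamma/b$, where $\gamma\le\frac12$. The constants below do not depend on $\gamma$. If $A>0$, then $A>1$, so $b<\gamma$ and $\alpha^2=nb/\{m(1-b)\}\le Cb$. Thus $S\le C\gamma$, whether or not $A=0$. The argument of $\overline\Phi$ in (2.7) is therefore at most $C\sqrt\gamma-\eta$. Since $\gamma$ may be taken small, it is enough to show that on this event, apart from a set of vanishing probability,
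$$\min_{0\le\rho\le2}T(\rho)\ge-C\sqrt\gamma-o(1).\tag{3.4}$$

As $\zeta_\infty<1$, (2.4) gives $L\le Cnb$, and so $\log p=O(n)$. The inequality $P(\chi^2(j)>x)\le2^{j/2}e^{-x/4}$ then shows that $\max_kV_k\le C$ with probability tending to one. A selected variable has $w_k^2>1/V_k$, and by Lemma 5 we may assume $|w|^2\le2\gamma/b$. Hence at most $K=\min\{p,\lfloor C\gamma/b\rfloor\}$ variables are selected. If $K=0$, then $T=0$.

Otherwise let $U=\sqrt m\,\alpha(X-a)\sim N_p(0,\Sigma_0)$. Since $w^{\mathrm T}X\ge0$, the Cauchy–Schwarz inequality gives
$$T(\rho)\ge-\Big\{\frac1m\max_{|I|=K}U_I^{\mathrm T}(\Sigma_{0,II})^{-1}U_I\Big\}^{1/2}.$$
There are at most $(ep/K)^K$ quadratic forms here, each with distribution $\chi^2(K)$. With probability at least $1-e^{-\sqrt n/4}$ their maximum is at most
$$4K\log(2ep/K)+\sqrt n\le4KL+4K\log(2en/K)+\sqrt n\le C\gamma n+o(n),$$
where we used $K/n\le C/(nb)\to0$. This proves (3.4), and hence (2.7).

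The last assertion of the theorem follows because $\overline\Phi((1-\eta)x-\eta)-\overline\Phi(x)\to0$ as $\eta\to0$, uniformly in $x\ge0$. □

*Proof of Theorem 2.* Take $\Sigma=I$ and $a_1=\sqrt A$, where $A=M(1+\alpha^{-2})$. Then $a_1>2$ if $M\ge4$, and also eventually if $\alpha\to0$. If $z_\infty\le\frac12$, set all other $a_k$ to zero. The claim then holds because $W$ is at least the Bayes risk $\overline\Phi(\delta_1/2)$.

Suppose $z_\infty>\frac12$. Choose $z'$ with $\frac12<z'<\min(1,z_\infty)$ and $g(z')<g(z_\infty)+\eta/2$. Put
$$c=1-z',\qquad u=\frac{z'}{b_\infty+r_\infty(1-b_\infty)}<\min(1,\zeta_\infty).$$
Let $\bar a\in(0,1)$ be the mean that Lemma 7(iii) provides for this $u$, and let $e_n$ be the value of $Ew_k^2$ when $a_k=\bar a$. Give the mean $\bar a$ to
$$\ell=\Big\lceil\frac{(1-2c)A}{c\,e_n}\Big\rceil$$
further variables, and the mean zero to the rest.

There is room for these variables. Since $u<\zeta_\infty$, we have $\liminf L/(nb)>F_{b_\infty}(u)$, so $p=ne^L$ eventually. Using $A\le CM/b$ and Lemma 7(iii), for some $\kappa>0$,
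$$\ell/p\le CM(nb)^{-1}e^{-\kappa nb}+1/p\to0.$$

Let $Q'$ be the sum of $w_k^2$ over the $\ell$ variables. By independence and Lemma 7(iii),
$$EQ'=(1-2c)A/c+O(1),\qquad \operatorname{Var}Q'=O(A),\tag{3.5}$$
with constants not depending on $M$. By the same lemma, these variables contribute $cQ'+o_P(A)$ to $w^{\mathrm T}\{X-r(X-a)\}$. The first variable contributes $(1+o_P(1))A$ both to this sum and to $|w|^2$. A variable with $a_k=0$ contributes $(1-r)w_kX_k\le0$ to the sum and cannot decrease $|w|^2$. Therefore
$$T(r)\le(1+o_P(1))\frac{\alpha(A+cQ')}{2\sqrt{A+Q'}}.$$

At $Q'=(1-2c)A/c$ there is equality in (3.3), and the fraction equals $g(z')\delta_1/2$. By (3.5) and Chebyshev's inequality, $T(r)\le(g(z')+\eta/4)\delta_1/2$ with probability at least $1-C/A-o(1)$. Here $A\ge M$, and $A\to\infty$ if $\alpha\to0$. Since $\delta_1^2\ge M$ and $r$ is one of $2n_0/N$ and $2n_1/N$, (3.1) completes the proof. □

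*Proof of Corollary 3.* If $\limsup z\le\frac12$, then $g(z)\to1$ and Theorem 1 applies with $\epsilon=1$. Otherwise apply Theorem 2 along a subsequence with $z_\infty>\frac12$, taking $\eta<1-g(z_\infty)$. As $S(2\alpha)$ stays bounded away from zero and infinity, (2.2) fails for $c_2=1$. □

*Proof of Theorem 4(i).* The weights of $\xi_*$ are those of case (C) for the reduced sample, with $\alpha=(1+\epsilon/2)\alpha_*$ and with $\epsilon/(2+\epsilon)$ in place of $\epsilon$. The sum $S$ in Lemma 5 is then $S((1+\epsilon)\alpha_*)$. The midpoint is independent of $w$ and has covariance $\Sigma_0/(2h)$, so for both groups
$$W_i(\xi_*,\theta)=\overline\Phi\big(T(1)+O_P(h^{-1/2})\big).$$

We apply Lemma 5 with $r=1$, so that $z=\zeta$, and with $c=\frac12$. The sequence $\beta_*=m\alpha_*^2/n$ is bounded, $L=\frac n2\log(1+\beta_*)$, and $m\alpha_*^2\ge2L\to\infty$. Reducing the sample changes $n$, $m$ and $L$ by factors $1+o(1)$. By (2.3) and (2.4),
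$$\limsup\frac{F_b(\zeta)}{F_b(1)}=\limsup\frac{\log(1+\beta_*)}{\log(1+(1+\epsilon/2)^2\beta_*)}<1.$$
Since $b$ is bounded away from one, $\limsup\zeta<1$.

Because $\alpha$ is bounded, the condition $S\ge c_0\lambda$ implies (2.6) for some $c_2$. It also implies $Ab=Sm/(n+m\alpha^2)\ge\gamma$ for some $\gamma>0$. The result now follows from (3.2), applied along subsequences. □

*Proof of Theorem 4(ii).* We bound the average error under a prior. The variances are chosen so that an irrelevant variable has the same overall second moment as a relevant one.

Let $\delta=(1-\epsilon/2)\alpha_*$, $\beta=m\delta^2/N$ and $\pi=M/(p\delta^2)$, where $M\ge2c_0$ is fixed. Then $\delta$ is bounded and $N\beta\asymp n\delta^2\asymp L\to\infty$. For large $n$ and some $\kappa>0$,
$$\pi\le e^{-L},\qquad \tfrac N2\log(1+\beta)\le(1-\kappa)L.\tag{3.6}$$
Put $\omega_0=-n_1/N$ and $\omega_1=n_0/N$. Take $\Sigma$ diagonal, and assign types to the variables independently:

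- with probability $1-\pi$, type $0$: distribution $N(0,1+\beta)$ in both groups;
- with probability $\pi/2$ each, type $\pm$: distribution $N(\pm\delta\omega_i,1)$ in group $i$.

Under this prior, $S((1-\epsilon)\alpha_*)$ has mean $M$ and variance at most $M\delta^2$. It is therefore below $c_0$ with probability at most $C/M$.

Consider the training data of one variable. Let $\Lambda_\pm$ be the likelihood ratio of type $\pm$ to type $0$, and let $q$ be the posterior probability of a nonzero type. Under type $+$ the data are $\delta\omega+Z$, where $Z$ is standard normal in $\mathbb R^N$ and $\omega$ has entry $\omega_i$ for each observation in group $i$. Since $|\omega|^2=m$,
$$\log\Lambda_+=\frac N2\log(1+\beta)+\frac{\beta(N-|Z|^2)+2\delta\omega^{\mathrm T}Z}{2(1+\beta)}\le(1-\kappa)L+O_P(\sqrt L).$$
Also $\log(\Lambda_-/\Lambda_+)=-2N\beta-2\delta\omega^{\mathrm T}Z\to-\infty$ in probability. By (3.6),
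$$q\le\frac{\pi(\Lambda_++\Lambda_-)}{2(1-\pi)}\to0$$
in probability under type $+$, and by symmetry under type $-$. Consequently
$$Eq^2=\pi E(q\mid\text{type}\ne0)=o(\pi).$$

Given all the training data, a new observation from group $i$ has independent coordinates. Each has a density $f_i=(1-q)\phi_0+q\tilde f_i$, where $\phi_0$ is the $N(0,1+\beta)$ density and $\tilde f_i$ is a mixture of the $N(\pm\delta\omega_i,1)$ densities. The $\chi^2$-divergence of either of these from $\phi_0$ equals
$$\frac{1+\beta}{\sqrt{1+2\beta}}\exp\Big(\frac{\delta^2\omega_i^2}{1+2\beta}\Big)-1\le C\delta^2 .$$
By convexity, the divergence of $f_i$ from $\phi_0$ is at most $Cq^2\delta^2$. The squared Hellinger distance is bounded by this divergence, so the triangle inequality gives $\int(\sqrt{f_0}-\sqrt{f_1})^2\le Cq^2\delta^2$.

The squared Hellinger distance is subadditive over products. Its expectation for the two $p$-dimensional predictive distributions is thus at most $Cp\delta^2o(\pi)=o(1)$, and their expected total variation distance also tends to zero. Hence the prior average of $E_\theta(W_0+W_1)$ is at least $1-o(1)$ for every classifier. The supremum in the theorem is then at least $\frac12-C/M-o(1)$, and we let $M\to\infty$. □

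## 4 Discussion

The critical value $z=\frac12$ has a simple explanation when the groups have equal size and $\alpha$ is small. A variable with $\delta_k=a\alpha$, $0<a<1$, that is selected has typically only just passed the threshold. It receives weight about $\alpha$, although its mean difference is $a\alpha$. By (3.3), such variables can do harm exactly when $a<\frac12$. The threshold must therefore keep out differences of size $\alpha/2$, which takes twice the threshold needed to keep out differences of size zero. A related factor two appears in Donoho and Jin (2009), where in one region of the rare and weak model the ideal threshold is twice the signal. The rule $\xi_*$ avoids the loss because a variable that only just passes gets almost no weight.

When $\log p$ is proportional to $n$, a second effect appears: variables are selected partly because $s_k$ is too small, and this inflates their weights. For equal group sizes, $z\le\frac12$ is equivalent to
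$$\frac Ln\le-\frac12\log\Big(1-\frac b2\Big)-\frac b{8-4b}.$$
The right side increases to $\frac12\log2-\frac14\approx0.0966$ as $\alpha\to\infty$. If $\log(p)/n$ has a larger limit, no hard threshold gives $g(z)\to1$, whereas Theorem 4 still applies. Table 1 shows some limiting values.

| $\lim\log(p)/n$ | smallest $\alpha$ with $g(z)=1$ | $\alpha_*$ |
|---|---|---|
| 0.001 | 0.18 | 0.09 |
| 0.01 | 0.59 | 0.28 |
| 0.05 | 1.66 | 0.65 |
| 0.09 | 4.25 | 0.89 |
| 0.20 | none | 1.40 |

*Table 1: Limiting thresholds for $n_0=n_1$. The middle column is what the rule (2.1) needs in order to have the full bound for all mean values. The last column is the limit for arbitrary classifiers.*

For $n$ of order $p^\gamma$ with $0<\gamma<1$, the level $\alpha_*$ agrees with the sparsest end of the boundary of Ingster et al. (2009). They consider independent variables with a common variance and equal nonzero differences. Theorem 4 shows that at this level the full error bound can be kept for arbitrary means and correlated variables. It also gives the level (2.8) for exponentially many variables with unknown, unequal variances.

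The results are asymptotic and use normality. They are sharp in the worst case over the mean values. For a particular $\theta$ the error can be smaller, and when $\Sigma$ has structure that can be estimated, rules using that structure can do better than any independence rule.

## Appendix

The first lemma is a known inequality of Gebelein type. It also follows from the Gaussian Hölder inequality of Chen et al. (2015). We include a direct proof.

**Lemma 6.** *For square integrable $f_k(X_k,V_k)$,*
$$\operatorname{Var}\sum_kf_k(X_k,V_k)\le\lambda\sum_k\operatorname{Var}f_k(X_k,V_k).$$

*Proof.* After an orthogonal transformation of the observations, $(X_k,V_k)$ is a function of the $k$th column of an $(n+1)\times p$ matrix with independent $N_p(0,\Sigma_0)$ rows. Expand $f_k$ in the orthonormal Hermite polynomials of that column. Let $\hat f_\nu\in\mathbb R^p$ collect the coefficients with multi-index $\nu$. The variance of the sum is
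$$\sum_{\nu\ne0}\hat f_\nu^{\mathrm T}\,\Sigma_0^{\circ|\nu|}\,\hat f_\nu,$$
where $\circ$ denotes entrywise products and powers. For $j\ge1$, the matrix $\lambda I-\Sigma_0^{\circ j}=(\lambda I-\Sigma_0)\circ\Sigma_0^{\circ(j-1)}$ is positive semidefinite by Schur's product theorem. The claim follows. □

In the next lemma all quantities are scalar.

**Lemma 7.** *Let $m\alpha^2\to\infty$, and let $b$ and $r\in[1,2]$ converge. Let $X\sim N(a,1/(m\alpha^2))$ and $V\sim\chi^2(n)/n$ be independent, and put*
$$w=\psi(|X|/\sqrt V)X/V,\qquad Y=|w|(|X|-r|X-a|),\qquad c(u)=1-\{b_\infty+r_\infty(1-b_\infty)\}u.$$

*(i) Uniformly for $|a|>1+\epsilon$, we have $E|w^2-a^2|+E|Y-a^2|=o(a^2)$.*

*(ii) If $z$ and the constant $c$ are as in Lemma 5, then uniformly for $|a|\le1+\epsilon$,*
$$E(cw^2-Y)_+=o\Big(Ew^2+\frac1{pb}\Big),\qquad Ew^4=O\Big(Ew^2+\frac1{pb}\Big).$$

*(iii) In case (H), for each $u\in(0,1)$ there is a fixed $a\in(0,1)$ for which*
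$$\frac{\log Ew^2}{nb}\to-F_{b_\infty}(u),\qquad Ew^4=O(Ew^2),$$
$$E\big|w\{X-r(X-a)\}-c(u)w^2\big|=o(Ew^2).$$

*Proof.* By symmetry the mean may be taken nonnegative. To obtain uniformity we let it be an arbitrary sequence $a_n$ in the stated range. Every fixed moment of $1/V$ and of $|X-a_n|$ is bounded for large $n$.

*Proof of (i).* The variables $X/a_n$, $V$ and $\psi(|X|/\sqrt V)$ tend to one in probability. So do $w^2/a_n^2$ and $Y/a_n^2$. These two are bounded in $L^2$, and hence converge in $L^1$.

*Preparation for (ii) and (iii).* Passing to a subsequence, let $a_n\to a\in[0,1+\epsilon]$. The variance of $X$ is $(1-b)/(nb)$. By the normal tail estimate, Cramér's theorem for $V$, and independence, $(X,V)$ satisfies a large deviation principle on $\mathbb R\times(0,\infty)$; see Dembo and Zeitouni (1998). The speed is $nb$ and the rate function is
$$J(x,v)=\frac{(x-a)^2}{2(1-b_\infty)}+\frac{v-1-\log v}{2b_\infty}.$$
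Here $0/0=0$, and a positive number divided by zero is $\infty$. Explicitly, $(nb)^{-1}\log P((X,V)\in G)$ has limit superior at most $-\inf_GJ$ for closed $G$, and limit inferior at least $-\inf_GJ$ for open $G$. The level sets of $J$ are compact.

The weight $w$ vanishes outside $\Gamma=\{(x,v):|x|\ge\sqrt v\}$, and it is continuous and nonzero in the interior of $\Gamma$. We minimize $J$ over $\Gamma$. If $a\ge1$, the unique minimizer is $(a,1)$, and we set $u=0$. If $0<a<1$, the unique minimizer is $(y,y^2)$, where $y$ is the positive root of
$$y^2=b_\infty ay+1-b_\infty .$$
Indeed, for $0<b_\infty<1$, negative $x$ is excluded by reflection, and $J$ is strictly convex in $(x,\sqrt v)$. The minimum thus lies on $x=\sqrt v$, where differentiation gives the equation. For $b_\infty=0$ and $b_\infty=1$ one finds directly $y=1$ and $y=a$, respectively.

For $0<a<1$ set $u=1-ay$. This decreases continuously from $1$ to $0$ as $a$ goes from $0$ to $1$, and
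$$1-y^2=b_\infty u,\qquad y(y-a)=(1-b_\infty)u.\tag{A.1}$$
Substitution gives $\inf_\Gamma J=F_{b_\infty}(u)$. This formula also holds for $a\ge1$, and for $a=0$ with $u=1$ and $F_1(1)=\infty$.

Let $f$ be any of $w^2$, $w^4$, $|Y|$ and $|w\{X-r(X-a_n)\}|$. All fixed moments of $f$ are bounded. Hölder's inequality, with the exponent on $f$ tending to infinity, gives for closed $G$
$$\limsup\frac1{nb}\log E[f;(X,V)\in G]\le-\inf_{G\cap\Gamma}J.\tag{A.2}$$

Suppose $a>0$. The infimum of $J$ over the interior of $\Gamma$ is also $F_{b_\infty}(u)$: from the minimizer, increase $x$ slightly if $b_\infty<1$, or decrease $v$ slightly if $b_\infty=1$. The lower bound for small neighbourhoods of such interior points, combined with (A.2), yields
$$\frac1{nb}\log Ew^2\to-F_{b_\infty}(u).\tag{A.3}$$
For any open neighbourhood $\mathcal O$ of the minimizer, uniqueness and compact level sets give $\inf_{\Gamma\setminus\mathcal O}J>F_{b_\infty}(u)$. Therefore
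$$E[f;(X,V)\notin\mathcal O]=o(Ew^2).\tag{A.4}$$
As $w$ is bounded near the minimizer, this implies $Ew^4=O(Ew^2)$.

*Proof of (ii).* Suppose first that $u>\zeta_\infty$. Then $F_{b_\infty}(u)>F_{b_\infty}(\zeta_\infty)=\lim L/(nb)$. Since $p\le ne^L$, (A.2) gives $pb\,Ef\le nb\,e^{-\kappa nb}\to0$ for some $\kappa>0$. Both claims follow.

Suppose next that $u\le\zeta_\infty$. Then $u<1$, so $a>0$ and the fourth moment bound has been proved. For $X\ne0$ write
$$Y-cw^2=\frac{|wX|}V\Big\{V\Big(1-r\frac{|X-a_n|}{|X|}\Big)-c\,\psi\big(|X|/\sqrt V\big)\Big\}.$$
By (A.1), the first term in the braces, evaluated at the minimizer, tends to $c(u)\ge1-z_\infty>0$. We compare it with the second term in three cases.

- In case (H), $c(u)>c\ge c\psi$.
- In case (C) with $a\ge1$, $c(u)=1>c\ge c\psi$.
- In case (C) with $a<1$, $\psi$ is continuous and vanishes at the minimizer.

In each case $Y\ge cw^2$ on a fixed neighbourhood of the minimizer for all large $n$. Now (A.4) gives $E(cw^2-Y)_+=o(Ew^2)$.

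*Proof of (iii).* Choose $a\in(0,1)$ with $1-ay=u$. The first two claims are (A.3) and the consequence of (A.4) noted above. In case (H), for $X\ne0$,
$$w\{X-r(X-a)\}=w^2\,V\Big(1-r\frac{X-a}X\Big).$$
By (A.1), for large $n$ the factor multiplying $w^2$ is arbitrarily close to $c(u)$ on a sufficiently small neighbourhood of $(y,y^2)$. The last claim follows from (A.4). □

## References

Bak, B. A., M. Fenger-Grøn and J. L. Jensen (2012). Classification error of the thresholded independence rule. Research Report 05, Thiele Centre, Aarhus University.

Bak, B. A. and J. L. Jensen (2016). High dimensional classifiers in the imbalanced case. *Computational Statistics & Data Analysis 98*, 46–59.

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

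Cai, T. T. and L. Zhang (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society B 81*, 675–705.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A 367*, 4449–4470.

Fan, J. and Y. Fan (2008). High-dimensional classification using features annealed independence rules. *The Annals of Statistics 36*, 2605–2637.

Fan, Y., J. Jin and Z. Yao (2013). Optimal classification in sparse Gaussian graphic model. *The Annals of Statistics 41*, 2537–2571.

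Gao, H.-Y. and A. G. Bruce (1997). WaveShrink with firm shrinkage. *Statistica Sinica 7*, 855–874.

Ingster, Y. I., C. Pouet and A. B. Tsybakov (2009). Sparse classification boundaries. arXiv:0903.4807.

Mojiri, A., A. Khalili and A. Zeinal Hamadani (2022). New hard-thresholding rules based on data splitting in high-dimensional imbalanced classification. *Electronic Journal of Statistics 16*, 814–861.

Shao, J., Y. Wang, X. Deng and S. Wang (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *The Annals of Statistics 39*, 1241–1265.
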